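# Exact Input-Constrained MPC in $\tilde O(n^3N\sqrt{L/\mu})$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

Abstract— **The fast gradient method solves linear quadratic model predictive control (MPC) problems with input constraints to accuracy $\varepsilon$. Its certified effort grows like $N\sqrt{L/\mu}\,\ln(1/\varepsilon)$, where $N$ is the horizon and $L/\mu$ the condition number. We remove the accuracy from this certificate. For a fixed polytopic input set and $n$ states, a deterministic algorithm returns the exact optimizer after $O(n^3N\sqrt{L/\mu}\,\ln^7(2NL/\mu))$ operations of exact real arithmetic. For a fixed stable plant with fixed weights, a second algorithm needs $O(N\ln N)$ operations. Both bounds hold for every initial state and require no nondegeneracy.**

## I. Introduction

A predictive controller must solve a quadratic program within each sampling interval, so the worst case effort has to be known in advance. For linear plants with input constraints, Richter, Jones and Morari [1], [2] obtained such a certificate from the fast gradient method [3]. A cold start reaches accuracy $\varepsilon$ in $O(\sqrt{L/\mu}\,\ln(LN/\varepsilon))$ iterations, each of which can be carried out in $O(n^2N)$ operations.

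Later certificates improve this bound but still diverge as $\varepsilon\to0$. Optimal proximal gradient methods sharpen the constant [4]. The interior point method of [5] for box constraints takes $O(\sqrt N\ln(N/\varepsilon))$ Newton steps, regardless of conditioning. Robust interior point methods for linear [6] and quadratic [7] programs of small treewidth need nearly linear work per digit of accuracy.

Exact solutions have been more expensive to certify. Explicit MPC [8] and the certification of active set methods [9] enumerate regions whose number can be exponential. For regulation from a compact set of states, the constraints become inactive after a finite time [10], but that time depends on the set. Tardos' technique [11] and its extensions to quadratic programs [12], [13] give operation counts independent of the linear cost. However, settling one constraint per approximate solve leads to order $N$ solves, and hence to a bound at least quadratic in $N$. Quadratic bounds, free of any condition number, are also known for box constraints with tridiagonal [14] or forest-structured [15] Hessians.

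In this paper we fix the input polytope, count exact real operations, and compute the exact optimizer with

- $O(n^3N\sqrt{L/\mu}\,\ln^7(2NL/\mu))$ operations for an arbitrary plant (Theorem 2);
- $O(N\ln N)$ operations for a fixed stable plant with fixed weights (Theorem 3).

The first bound keeps the square root dependence of [1] on the condition number. The second attains $\varepsilon=0$ at the order in $N$ that [1] certifies for a fixed $\varepsilon>0$. We know of no earlier exact method for this problem class whose bound is nearly linear in $N$ uniformly in the state.

Several tools are borrowed. Fixing constraints from approximate solutions is Tardos' idea, and charging work only to the variables at the current scale resembles Orlin's maximum flow algorithm [16]. We also use shifted barriers [17], lazy updates with a potential function that controls centrality [18], [19], their implementation on a tree [6], [20], and exponential decay of sensitivity [21]. The main new ingredient is a bound on the length of a shifted central path in which each stage counts only according to the size of its unresolved part (Lemmas 5 and 7).

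## II. MPC Problem Formulation

The plant is $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\mathbb R^n$ and $u_k\in\mathbb U$. The set $\mathbb U\subset\mathbb R^m$ is a polytope with nonempty interior and $h$ facets. The cost is
$$\tfrac12x_N^TPx_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right),\qquad P,Q\ge0,\quad R>0 .$$
Eliminating the states and dropping a constant gives
$$\min_{U\in\mathbb U^N}\ J(U)=\tfrac12U^T\mathscr TU+q^TU .\tag{1}$$
We allow any $q\in\mathbb R^{Nm}$, which covers tracking and known disturbances. The optimizer is $U^*$, and $g^*=\nabla J(U^*)$.

A product $\mathscr TY$ costs $O(n^2N)$ operations by means of
$$\xi_{k+1}=A\xi_k+By_k,\qquad \pi_k=A^T\pi_{k+1}+Q\xi_k,\qquad(\mathscr TY)_k=Ry_k+B^T\pi_{k+1},\tag{2}$$
with $\xi_0=0$ and $\pi_N=P\xi_N$. Taking $Y=0$ and $\xi_0=x_0$ instead yields the vector $q$ of the regulator problem.

Bounds $0<\mu I\le\mathscr T\le LI$ are assumed known, and $K=\sqrt{L/\mu}$. After enlarging $L$ and rescaling the cost, we may assume $K\ge2$, $L=K$ and $\mu=1/K$.

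An *operation* is a real addition, subtraction, multiplication, division, square root, comparison or memory access. Tables that depend only on $\mathbb U$ are prepared offline. Before Section IV-C, the constants in $O(\cdot)$ depend only on $\mathbb U$. We write $\mathbf 1$ for a vector of ones and $\circ$ for the componentwise product. Quotients and powers of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

## III. Identification of Active Constraints

This section replaces the input set of each stage by a cone and shows how approximate solutions simplify these cones.

### A. Fast Gradient Method and Initial Cones

We start from the cold-start bound of [1]. Its proof uses only $L$ and $\mu$, so it applies to every $q$.

**Theorem 1** ([1, Prop. 2 and its proof]): From any $U_c\in\mathbb U^N$, one projected gradient step and $i$ fast gradient iterations give $U_i\in\mathbb U^N$ with
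$$J(U_i)-J(U^*)\le\left(1-\tfrac1K\right)^i\,\tfrac L2\max_{U\in\mathbb U^N}\|U-U_c\|^2 .\tag{3}$$

**Definition 1** (Valid Cone): Given an apex $u_k^o$, let $y_k^*=u_k^*-u_k^o$. A polyhedral cone $\mathbb C_k$ is *valid* for stage $k$ if $y_k^*$ minimizes $g_k^{*T}y$ over $y\in\mathbb C_k$.

If all cones are valid, then $U^*$ is the unique minimizer of $J$ over $U^o+\prod_k\mathbb C_k$.

**Lemma 1:** Vertices $u_k^o$ of $\mathbb U$ whose tangent cones are valid can be found in $O(n^2NK\ln(NK))$ operations.

*Proof:* Consider a family of facets without a common point. The largest distance from $u$ to their hyperplanes has a positive minimum over $u\in\mathbb U$. Let $\delta_0>0$ be smaller than all these minima.

By (3) and strong convexity, $O(K\ln(NK))$ iterations give $\tilde U\in\mathbb U^N$ with $\|\tilde U-U^*\|\le\delta_0$. The facets whose hyperplanes lie within $\delta_0$ of $\tilde u_k$ have a common point, and hence a common vertex $u_k^o$. They include all facets active at $u_k^*$. Passing to the tangent cone at $u_k^o$ therefore deletes only inactive constraints. ■

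The apexes stay fixed from now on, and we compute $g^o=\nabla J(U^o)$ once.

### B. Reduction of Cones

Write a cone as $\mathbb C=\{y\in\mathbb S:Gy\ge0\}$, where $\mathbb S$ is its span and $G$ has one row per facet. Scale the rows so that $Gc=\mathbf 1$ for a relative interior point $c$. For a subspace, $G$ has no rows and $c=0$.

A *reduction* deletes one inequality or turns it into an equation. Either change lowers the number of facets. Thus each stage admits at most $h$ reductions, and only finitely many cones arise from the tangent cones of $\mathbb U$. For each of them we tabulate $\mathbb S$, $G$, $c$ and a finite set $\mathbb D$ of unit generators. Let $\gamma\ge1$ bound all the norms $\|c\|$ and $\|G^T\mathbf 1\|$.

For a valid cone put $a_k^*=G_ky_k^*\ge0$. By Farkas' lemma there is $b_k^*\ge0$ with $g_k^*-G_k^Tb_k^*\perp\mathbb S_k$ and $a_k^{*T}b_k^*=0$.

**Definition 2** (Margin): The margin of stage $k$ is
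$$v_k=\mathbf 1^T(a_k^*+b_k^*)=\mathbf 1^TG_ky_k^*+c_k^Tg_k^*\ \ge0 .\tag{4}$$

The margin changes only when the cone changes.

**Lemma 2:** There is a constant $\chi\ge1$, depending only on $\mathbb U$, with the following property. Given a valid cone and vectors $\tilde y,\tilde g$ within a known distance $\delta$ of $y_k^*,g_k^*$, one can reduce the cone in $O(1)$ operations to a valid cone with margin at most $\chi\delta$.

*Proof:* Apply the following two tests until neither succeeds.

(a) If a row satisfies $G_i\tilde y>\|G_i\|\delta$, delete it. It is inactive at $y_k^*$, so validity is preserved.

(b) Let $\mathbb D'=\{z\in\mathbb D:\tilde g^Tz\le\delta\}$. Validity gives $g_k^{*T}z\ge0$ on $\mathbb D$ and $g_k^{*T}y_k^*=0$. Hence $y_k^*$ is a nonnegative combination of generators with $g_k^{*T}z=0$, and these belong to $\mathbb D'$. If a row $G_i$ vanishes on $\mathbb D'$, impose $G_iy=0$. The smaller cone contains $y_k^*$ and is therefore valid.

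When (a) fails, each component of $a_k^*$ is at most $2\|G_i\|\delta$. When (b) fails, $\bar z=\sum_{z\in\mathbb D'}z$ satisfies $G\bar z>0$. There are finitely many pairs $(\mathbb C,\mathbb D')$, so $tG\bar z\ge\mathbf 1$ for a constant $t$. Then
$$\mathbf 1^Tb_k^*\le t\,b_k^{*T}G\bar z=t\,g_k^{*T}\bar z\le2t|\mathbb D|\delta .\qquad ■$$

*Remark 1:* For a box, both tests compare single components with $\delta$, and one can take $\gamma=\sqrt m$ and $\chi=4m$.

### C. Shifted Optimality Conditions

For a parameter $\sigma\ge0$, consider the linear conditions
$$y_k\in\mathbb S_k,\qquad a_k=\mathbf 1+G_ky_k,\qquad(\mathscr TY+\sigma g^o)_k-G_k^T(b_k-\mathbf 1)\perp\mathbb S_k .\tag{5}$$
The stacked vectors $a,b$ have $p\le hN$ components. Put $r=a\circ b-\mathbf 1$. The solutions with $a,b>0$ and $r=0$ form a central path on which both slacks and multipliers are shifted. It starts at $\sigma=0$, $Y=0$, $a=b=\mathbf 1$.

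The triple $(\sigma Y^*,\mathbf 1+\sigma a^*,\mathbf 1+\sigma b^*)$ solves (5). Subtract it from any other solution, and let $e=Y-\sigma Y^*$ and $f=\mathscr Te$. Since $e_k,c_k\in\mathbb S_k$, we obtain
$$e_k^Tf_k=(a_k-\mathbf 1-\sigma a_k^*)^T(b_k-\mathbf 1-\sigma b_k^*),\tag{6}$$
$$\sigma v_k=\mathbf 1^T(a_k-\mathbf 1)+\mathbf 1^T(b_k-\mathbf 1)-\mathbf 1^TG_ke_k-c_k^Tf_k .\tag{7}$$

We linearize $a\circ b$ at *reference data* $(\bar a_k,\bar b_k,\bar\tau_k)$ with $\bar a_k,\bar b_k>0$:
$$\bar b_k\circ(a_k-\bar a_k)+\bar a_k\circ(b_k-\bar b_k)=-(\tau-\bar\tau_k)\,\bar r_k^{M-1}.\tag{8}$$
Here $\bar r=\bar a\circ\bar b-\mathbf 1$, the even integer $M$ is fixed later, and the second parameter $\tau$ drives the centering.

After $a$ and $b$ are eliminated, (5) and (8) are the stationarity conditions of a quadratic on $\prod_k\mathbb S_k$. Its Hessian is $\mathscr T$ plus the diagonal blocks $G_k^T\operatorname{diag}(\bar b_k/\bar a_k)G_k\ge0$. The solution is therefore unique, and it is affine in $(\sigma,\tau)$.

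**Definition 3** (Tangent Point): The *initial* reference data are $(\mathbf 1,\mathbf 1,0)$. With these data, the solution at $\sigma=1$, $\tau=0$ is the *tangent point*. By (8) it has the form $(\hat Y,\mathbf 1+s,\mathbf 1-s)$.

**Lemma 3:** If the cones are valid and $s=0$, then $U^*=U^o+\hat Y$.

*Proof:* By (5), $\hat y_k\in\mathbb C_k$ and $\nabla J(U^o+\hat Y)_k\perp\mathbb S_k$. So $U^o+\hat Y$ minimizes $J$ over $U^o+\prod_k\mathbb C_k$. ■

## IV. Exact Methods in MPC

Both methods reduce cones until $s=0$. Up to $hN$ rounds may be needed, so a typical round must avoid touching the whole horizon.

### A. Computational Aspects

The *length* $\ell$ of a change $(\Delta a,\Delta b)$ is defined by
$$\ell^2=\sum_{i=1}^p\left(\frac{\bar b_i}{\bar a_i}\Delta a_i^2+\frac{\bar a_i}{\bar b_i}\Delta b_i^2\right).\tag{9}$$
Restricting the sum to a set $I$ of stages gives $\ell_I$.

Arrange the stages as the leaves of a balanced binary tree. A node is an interval $I=\{j,\dots,l-1\}$, with boundary vector $\theta_I=(\xi_j,\pi_l,\sigma,\tau,1)$.

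Given $\theta_I$, conditions (2), (5) and (8) for $k\in I$ have a unique solution, linear in $\theta_I$. Indeed, they are the optimality conditions of a linear quadratic problem with initial state $\xi_j$, terminal cost $\pi_l^T\xi_l$, inputs in $\mathbb S_k$, and input weights at least $R$.

Each node stores

- the matrix that maps $\theta_I$ to $(\xi_l,\pi_j)$;
- the matrices that map $\theta_I$ to the boundary vectors of its children or, at a leaf, to $(y_k,a_k,b_k)$;
- the matrix $W_I$ for which $\ell_I^2=\Delta\theta_I^TW_I\Delta\theta_I$;
- the number $\sum_{k\in I}\|\bar r_k^{M-1}\|^2$.

**Lemma 4:** The data of an inner node follow from those of its children in $O(n^3)$ operations. The same effort gives the boundary vector of the root as an affine function of $(\sigma,\tau)$.

*Proof:* Matching $\xi$ and $\pi$ at the interface of the children is a square linear system of order $2n$. Its solutions correspond one-to-one to the solutions on $I$, so it is nonsingular. The remaining data follow by matrix products and sums. At the root, $\xi_0=0$ and $\pi_N=P\xi_N$ give a system of order $n$. It is nonsingular because (5) and (8) have a unique solution. ■

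The data of a leaf cost $O(n^2+M)$ operations, or $O(n^2)$ with the initial reference data. Hence the initial tree is built in $O(n^3N)$ operations, and its root provides $\|s\|$ in $O(n^3)$ more.

### B. Coldstart Path-Following Method

The first method repeatedly follows the shifted path from $\sigma=0$. Set
$$\Gamma=h+2\gamma^2,\qquad E=K\sqrt{5\Gamma N},\qquad\Theta=(\chi+h+2\gamma)E .$$
Let $M$ be the smallest positive even integer such that
$$2^M\eta^2\ge4N\Theta^2,\qquad\text{where }\eta=\frac1{1200M}.\tag{10}$$
Then $M=O(\ln(NK))$ and $2^M\ge32p$, and the tree has at most $M$ levels.

Each node also keeps a saved vector $\bar\theta_I$, initially $(0,0,0,0,1)$. To *visit* $I$ means to test whether
$$(\theta_I-\bar\theta_I)^TW_I(\theta_I-\bar\theta_I)>\left(\frac{\eta}{2M}\right)^2 .$$
If so, the node is *opened*: we set $\bar\theta_I=\theta_I$ and proceed as follows.

- At an inner node, we visit both children and then recompute the node's data.
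- At a leaf, we *refresh* the stage by setting $(\bar a_k,\bar b_k,\bar\tau_k)=(a_k,b_k,\tau)$, and then recompute the leaf's data.

A refresh does not change the current solution, since both sides of the new equation (8) vanish there.

**Algorithm 1** Exact Path-Following Method

**Require:** valid cones from Lemma 1, tree with initial data

1. If $s=0$, return $U^o+\hat Y$.
2. Set $\sigma=\tau=0$, $\sigma_1=\eta/(\sqrt2\|s\|)$ and $\sigma_{\rm end}=2^M\sigma_1$.
3. While $\sigma<\sigma_{\rm end}$, take a *step*:
   - Let $\Delta\tau=10\eta^2/\|\bar r^{M-1}\|$, or $\Delta\tau=0$ if $\bar r=0$.
   - Let $\Delta\sigma$ be the largest number in $[0,\sigma_{\rm end}-\sigma]$ for which the change of the solution of (5), (8) has length $\ell\le\eta$.
   - Add $(\Delta\sigma,\Delta\tau)$ to $(\sigma,\tau)$ and visit the root.
4. Apply Lemma 2 to each stage refreshed in line 3, with $\tilde y=y_k/\sigma$, $\tilde g=(\mathscr TY)_k/\sigma+g_k^o$ and $\delta=E/\sigma$.
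5. Restore the initial reference data and saved vectors in the opened nodes, recompute their data, and go to line 1.

Lines 1–5 form a *run*. The iterates are held implicitly by the tree, and $\Delta\sigma$ is found from a scalar quadratic equation at the root.

The analysis rests on the quantities
$$\Phi=\sum_k\Phi_k,\qquad\Phi_k=b_k^{*T}a_k+a_k^{*T}b_k,\qquad S(\sigma)=\sum_k\min\{\sigma v_k,K\}.$$
The sum $S$ takes the place of the number of constraints in the usual interior point bound.

**Lemma 5:** Every solution of (5) with $a,b>0$ and $\|r\|_\infty\le\frac12$ satisfies
$$\sigma\Phi+\frac{\|e\|^2+\|f\|^2}{4K}\le\|r\|^2+\Gamma S(\sigma).\tag{11}$$
In particular, $\|e\|\le E$ and $\|f\|\le E$.

*Proof:* Expanding (6) and using $a_k^{*T}b_k^*=0$ gives
$$t_k:=\sigma\Phi_k+e_k^Tf_k=(a_k-\mathbf 1)^T(b_k-\mathbf 1)+\sigma v_k .$$
For each component, $(a_i-1)(b_i-1)\le(\sqrt{a_ib_i}-1)^2\le r_i^2$. This gives a first bound, $t_k\le\|r_k\|^2+\sigma v_k$. Substituting (7) gives a second one:
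$$t_k=\mathbf 1^Tr_k-\mathbf 1^TG_ke_k-c_k^Tf_k\le h+\gamma(\|e_k\|+\|f_k\|)\le\Gamma K+\frac{\|e_k\|^2+\|f_k\|^2}{4K}.$$
Use the first bound when $\sigma v_k\le K$ and the second otherwise, and sum over $k$. Since $K^{-1}I\le\mathscr T\le KI$, we have $e^Tf\ge(\|e\|^2+\|f\|^2)/(2K)$, and (11) follows.

Finally, $\Phi\ge0$, $\|r\|^2\le hN/4$ and $S(\sigma)\le NK$ give $\|e\|^2+\|f\|^2\le5\Gamma K^2N=E^2$. ■

Next we show that the iterates stay near the path and make progress.

**Lemma 6:** Every step is well defined. At the start of a run and after each step, $a,b>0$, the $M$-norm of $r$ satisfies $\|r\|_M\le\frac12$, and
$$\|a/\bar a-\mathbf 1\|_\infty\le\eta,\qquad\|b/\bar b-\mathbf 1\|_\infty\le\eta .\tag{12}$$
Every step that does not reach $\sigma_{\rm end}$ satisfies
$$-\Delta\sigma\,\Delta\Phi\ge\eta^2/4 .\tag{13}$$

*Proof:* The invariants hold at the start, and we proceed by induction. Reference values are earlier iterates, so $\bar a_i\bar b_i\in[\frac12,\frac32]$.

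*Progress.* By (8),
$$\bar b\circ\Delta a+\bar a\circ\Delta b=d:=-\Delta\tau\,\bar r^{M-1},\qquad\|d\|\le10\eta^2 .$$
Hence $\ell^2+2\Delta a^T\Delta b=\sum_id_i^2/(\bar a_i\bar b_i)\le200\eta^4\le\eta^2/2$. The derivation of (6), applied to increments, gives
$$0\le\Delta e^T\mathscr T\Delta e=(\Delta a-\Delta\sigma a^*)^T(\Delta b-\Delta\sigma b^*)=\Delta a^T\Delta b-\Delta\sigma\Delta\Phi .$$
Thus $\ell^2\le\eta^2/2-2\Delta\sigma\Delta\Phi$. In particular $\ell<\eta$ for $\Delta\sigma=0$, so the step is defined and has $\Delta\sigma>0$. If it stops short of $\sigma_{\rm end}$, then $\ell=\eta$, and (13) follows.

*Positivity.* Let $\alpha=\Delta a/\bar a$ and $\beta=\Delta b/\bar b$. By (9), $\|\alpha\|^2+\|\beta\|^2\le2\eta^2$. With (12), the new values $a^+,b^+$ are within relative distance $2.5\eta$ of $\bar a,\bar b$. They are therefore positive, and $\|r^+-\bar r\|_\infty\le8\eta$.

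*Centrality.* We have
$$r^+-r-d=(b-\bar b)\circ\Delta a+(a-\bar a)\circ\Delta b+\Delta a\circ\Delta b .$$
The norm of this vector is at most $\frac32(\eta\|\alpha\|+\eta\|\beta\|+\|\alpha\|\|\beta\|)\le5\eta^2$.

Suppose that $\|r^+\|_M>\frac12$. Put $\psi=(r^+)^{M-1}$ and $\bar\psi=\bar r^{M-1}$. Since $p\le2^M$, we have $\|r^+\|_\infty>\frac14$, so $\|\psi\|\ge4^{1-M}$. We compare $\bar\psi$ with $\psi$ on two sets of components.

- If $|r_i^+|\ge\frac1{16}$, then $|\bar\psi_i-\psi_i|\le((1+128\eta)^M-1)|\psi_i|\le|\psi_i|/8$.
- On the other components, $|r_i^+|$ and $|\bar r_i|$ are at most $\frac18$. There $\bar\psi-\psi$ has norm at most $2\sqrt p\,8^{1-M}\le\|\psi\|/8$.

So $\|\bar\psi-\psi\|\le\|\psi\|/4$. It follows that $\bar\psi\ne0$ and
$$\psi^T\bar\psi/\|\bar\psi\|\ge\|\bar\psi\|-\|\psi\|/4\ge\|\psi\|/2 .$$
Hence $\psi^Td\le-5\eta^2\|\psi\|$ and $\psi^T(r^+-r)\le0$. Convexity now gives
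$$\|r\|_M^M\ge\|r^+\|_M^M+M\psi^T(r-r^+)>2^{-M},$$
which contradicts the induction hypothesis.

*Proof of (12).* Count the start of the run as an opening of every node. The equations inside a node change only while it is being opened. The test in a visit therefore measures the length $\ell_I$ of the change since the node's last opening.

Fix a leaf. Let $t_0$ be the present time, and let $t_1\ge\dots\ge t_j$, with $j\le M$, be the last opening times along the path from the root to this leaf. If $t_i<t_{i-1}$, the $i$th node was visited at time $t_{i-1}$ and not opened. The change in that node between $t_i$ and $t_{i-1}$ then has length at most $\eta/(2M)$.

The reference data of the leaf have been constant since $t_j$. By the triangle inequality, its change since $t_j$ has length at most $\eta/2$. As $\bar a_i\bar b_i\ge\frac12$, this implies (12). ■

**Lemma 7:** Every run that passes line 1 satisfies
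$$\sigma_{\rm end}\max_kv_k\ge\Theta^2\tag{14}$$
and takes $O(M^2\sqrt S)$ steps, where $S=S(\sigma_{\rm end})$.

*Proof:* The first step ends at $\sigma_1$. Initially $\Phi=\sum_kv_k$, and always $\Phi\ge0$. So (13) gives $\sigma_1\sum_kv_k\ge\eta^2/4$. With (10) this proves (14), and hence $S\ge1$.

Consider the first $T$ steps of the run. Each changes $r$ by at most $15\eta^2$ in norm. By Lemma 5, all these iterates satisfy
$$\sqrt{\sigma\Phi}\le Z:=15\eta^2T+\sqrt{\Gamma S}.$$
Group the steps after the first by the interval $[2^j\sigma_1,2^{j+1}\sigma_1)$, $0\le j<M$, in which they start. Let a group start at the values $(\sigma,\Phi)$, and omit its last step. The remaining $T'$ steps satisfy (13). Together they raise the parameter by at most $\sigma$ and lower the potential by at most $\Phi$. The Cauchy–Schwarz inequality gives
$$T'\eta/2\le\sum\sqrt{-\Delta\sigma\Delta\Phi}\le\sqrt{\sigma\Phi}\le Z .$$
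Summing over the groups,
$$T\le1+M+\frac{2MZ}\eta=1+M+\frac T{40}+2400M^2\sqrt{\Gamma S}.$$
This bounds every finite prefix of the run, and so the run itself. ■

**Lemma 8:** A run of $T\ge1$ steps costs $O(n^3M^3T^2)$ operations.

*Proof:* Let $I$ be opened $o_I$ times, not counting the start, and let $\ell_{I,t}$ be the length of step $t$ within $I$. The reference data in $I$ are constant between openings, so $o_I\,\eta/(2M)\le\sum_t\ell_{I,t}$. For any family of disjoint nodes,
$$\sum_Io_I\le\sum_Io_I^2\le\frac{4M^2}{\eta^2}\,T\sum_t\sum_I\ell_{I,t}^2\le4M^2T^2 .$$
Apply this to each of the at most $M$ levels, and separately to the leaves. An inner opening costs $O(n^3)$, including the tests at its children, and a refresh costs $O(n^2+M)$. The work at the root adds $O(n^3T)$.

The parent of an opened node has also been opened. Lines 4 and 5 therefore need only one downward and one upward pass through the opened nodes. All other nodes still hold the correct initial data. ■

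It remains to sum $S$ over the runs.

**Theorem 2:** Fix the polytope $\mathbb U$. For every $A,B$, all weights $P,Q\ge0$, $R>0$, every $N$ and $q$, and known bounds $0<\mu I\le\mathscr T\le LI$, Lemma 1 followed by Algorithm 1 returns the exact optimizer of (1) after
$$O\!\left(n^3N\sqrt{L/\mu}\;\ln^7(2NL/\mu)\right)$$
operations. The constant depends only on $\mathbb U$.

*Proof:* In line 4 we have $\tilde y-y_k^*=e_k/\sigma$ and $\tilde g-g_k^*=f_k/\sigma$. By Lemma 5, $\delta=E/\sigma$ is a correct error bound. Hence the cones stay valid, and each refreshed stage ends with $\sigma_{\rm end}v_k\le\chi E$.

A stage that was not refreshed has $\bar a_k=\bar b_k=\mathbf 1$. For it, (7) and (12) give $\sigma_{\rm end}v_k\le2h\eta+2\gamma E$. Thus, after line 4,
$$\sigma_{\rm end}v_k\le\Theta\qquad\text{for all }k.\tag{15}$$

Comparing (15) with (14) for the same run shows that some cone was reduced. After at most $hN$ runs the algorithm therefore stops in line 1, and its output is $U^*$ by Lemma 3. Comparing (15) with (14) for the next run shows that $\sigma_{\rm end}$ grows by a factor of at least $\Theta\ge2$ from run to run.

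Fix a stage, and a maximal sequence of runs that start with the same cone at this stage. Its margin $v_k$ is constant over the sequence, and it satisfies (15) in every run except possibly the last. Read backwards, the contributions $\min\{\sigma_{\rm end}v_k,K\}$ are therefore at most
$$K,\ K,\ 1,\ \Theta^{-1},\ \Theta^{-2},\dots$$
Their sum is at most $2K+2\le3K$. Each stage has at most $h+1$ cones, so
$$\sum_{\rm runs}S(\sigma_{\rm end})\le3(h+1)NK .$$
By Lemmas 7 and 8, all runs together cost $O(n^3M^7NK)$. This dominates the cost of Lemma 1, of building the tree, and of the final evaluation of $\hat Y$. ■

### C. Warmstart Gradient Method

Now let $A$ be stable, that is, of spectral radius less than one. In this subsection constants may depend on $A,B,P,Q,R$ and $\mathbb U$, but not on $N$ or $q$. We show that a constant number of projected gradient steps, warm-started at the tangent point on a short window, suffices to reduce a cone. The tree always keeps its initial reference data.

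With $P_N=P$ and $P_j=Q+A^TP_{j+1}A$, the blocks of the Hessian are
$$\mathscr T_{jj}=R+B^TP_{j+1}B,\qquad\mathscr T_{jl}=B^TP_{j+1}A^{j-l}B\quad(j>l).\tag{16}$$
The matrices $P_j$ are bounded, so $\|\mathscr T_{jl}\|\le C\lambda^{|j-l|}$ for constants $C$ and $\lambda\in(0,1)$. Also $\mathscr T\ge\lambda_{\min}(R)I$. We can thus choose $L$ and $\mu$ independent of $N$.

Choose $\omega\in(\lambda,1)$ so close to one that $C\sum_{i\in\mathbb Z}\lambda^{|i|}(\omega^{-|i|}-1)\le\mu/2$. Define
$$\langle Y,Y'\rangle_{[k]}=\sum_j\omega^{2|j-k|}y_j^Ty_j',$$
with norm $\|\cdot\|_{[k]}$, and use the same weights for $s$ and $v$. For $\Omega=\operatorname{diag}_j(\omega^{|j-k|}I)$, Schur's test gives $\|\Omega\mathscr T\Omega^{-1}-\mathscr T\|\le\mu/2$. With $\varrho=1-\mu/(2L)$, it follows that
$$\langle Y,\mathscr TY\rangle_{[k]}\ge\tfrac\mu2\|Y\|_{[k]}^2,\qquad\|\mathscr TY\|_{[k]}\le2L\|Y\|_{[k]},\qquad\|Y-\mathscr TY/L\|_{[k]}\le\varrho\|Y\|_{[k]}.\tag{17}$$

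**Lemma 9:** Let $e=\hat Y-Y^*$. There is a constant $C_1$ such that, for every $k$,
$$\|s\|_{[k]}\le\|v\|_{[k]}\le C_1\|s\|_{[k]},\qquad\|e\|_{[k]}\le C_1\|s\|_{[k]} .$$

*Proof:* At the tangent point, (6) gives
$$e_j^Tf_j=-\|s_j\|^2+s_j^T(a_j^*-b_j^*)\le-\|s_j\|^2+\|s_j\|v_j .$$
Summing with weights and using (17),
$$\tfrac\mu2\|e\|_{[k]}^2+\|s\|_{[k]}^2\le\|s\|_{[k]}\|v\|_{[k]} .$$
By (7), $v_j\le\gamma(\|e_j\|+\|f_j\|)$, so $\|v\|_{[k]}\le\gamma(1+2L)\|e\|_{[k]}$. These two inequalities imply all three claims. ■

**Lemma 10:** If $s\ne0$ and $N\ge2$, then $O(\ln N)$ operations find a stage $k$ with
$$\|s_j\|\le\omega^{-|j-k|/2}\|s_k\|\qquad\text{for all }j.\tag{18}$$

*Proof:* The matrix $W_I$ provides $\sum_{j\in I}\|s_j\|^2$. Descending from the root into the child with the larger sum, we reach a stage $l$ with $\|s_l\|^2\ge\|s\|^2/(2N)$.

Let $k$ maximize $\omega^{|j-l|/2}\|s_j\|$ over $j$. The triangle inequality for the exponents gives (18). A maximizer must have $\omega^{|k-l|}\ge1/(2N)$, so only $O(\ln N)$ consecutive leaves need to be evaluated. They have $O(\ln N)$ ancestors in total. ■

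**Theorem 3:** Fix $\mathbb U$, a stable plant $(A,B)$ and weights $P,Q\ge0$, $R>0$. A deterministic algorithm computes the exact optimizer of (1) in $O(N\ln N)$ operations, for every $N\ge2$ and every $q$.

*Proof:* Lemma 1 and the construction of the tree cost $O(N\ln N)$. At most $hN$ reductions are possible. By Lemma 3, it therefore suffices to perform one in $O(\ln N)$ operations whenever $s\ne0$.

Take $k$ from Lemma 10 and put $\nu=\|s_k\|>0$. By (18),
$$\|s\|_{[j]}^2\le\nu^2\omega^{-|j-k|}\sum_{i\in\mathbb Z}\omega^{|i|}.$$
Lemma 9, centred at $j$, then bounds both $\|e_j\|$ and $v_j$ by a constant times $\nu\omega^{-|j-k|/2}$. Hence there is a constant $C_2$ with the following two properties:

- $\|e\|_{[k]}\le C_2\nu$;
- for every integer $w\ge0$, the parts of $e$ and of $v$ on the stages $|j-k|>w$ have $[k]$-norm at most $C_2\nu\omega^{w/2}$.

Choose $w_0$ with $C_2\omega^{w_0/2}\le\frac12$. Since $\|v\|_{[k]}\ge\|s\|_{[k]}\ge\nu$, some stage with $|j-k|\le w_0$ has
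$$v_j\ge\zeta\nu,\qquad\zeta=\frac1{2\sqrt{2w_0+1}} .$$

Starting from $\hat Y$, perform $w\ge w_0$ iterations of
$$y_j\leftarrow\operatorname{proj}_{\mathbb C_j}\!\big(y_j-(\mathscr TY+g^o)_j/L\big),$$
simultaneously for all $|j-k|\le w$, and leave the other stages unchanged. By validity, $Y^*$ is a fixed point of this update at every stage. Stagewise projections are nonexpansive in the $[k]$-norm. By (17), each iteration multiplies the error by at most $\varrho$ and adds at most $C_2\nu\omega^{w/2}$ from the unchanged stages. The final iterate thus satisfies
$$\|Y-Y^*\|_{[k]}\le C_2\nu\left(\varrho^w+\frac{\omega^{w/2}}{1-\varrho}\right).$$

On the stages $|j-k|\le w_0$, the errors in $y_j$ and in the gradient are at most $2L\omega^{-w_0}$ times this bound. For a sufficiently large constant $w$, they are at most $\delta=\zeta\nu/(2\chi)$. Apply Lemma 2 to these stages. Their margins become at most $\zeta\nu/2$, so at least one cone is reduced.

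It remains to count the work. The tree provides $\hat Y$ and its gradient on the window in $O(\ln N)$ operations. The iterations need only the blocks (16) with $|j-l|\le2w$, which are computed once in $O(N)$ operations. The iterations then cost $O(1)$. Recomputing the changed leaves and their ancestors costs $O(\ln N)$. ■

*Remark 2:* Writing down $U^*$ takes order $N$ operations, so Theorem 3 is optimal up to one logarithm.

*Remark 3:* Both theorems count exact operations, and we make no claim about bit complexity or rounding errors. The constants are large and have not been optimized. At moderate accuracy, the bounds of [1] can be much smaller.

## V. Illustrative Example

Take $A=\frac12$, $B=R=1$, $Q=\frac78$, the Lyapunov weight $P=\frac76$, and $\mathbb U=[-1,1]$. The Riccati iterates start at $p_0=\frac76$ and satisfy
$$p_{j+1}-1=\frac{p_j-1}{8(1+p_j)},\qquad\text{so that}\qquad0<p_j-1\le16^{-j}/6 .$$
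For $2+2/p_{N-1}\le x_0\le4$, the optimal first input is $-1$ and all later inputs are interior. The multiplier of the active bound is $p_{N-1}(x_0/2-1)-1$. At $x_0=4$ it is positive but at most $16^{1-N}/6$.

An $\varepsilon$-solution determines $g^*$ with the guaranteed error $\sqrt{2L\varepsilon}$. Certifying the sign of the multiplier from this bound requires $\ln(1/\varepsilon)$ to grow at least linearly in $N$. Theorem 1 then gives an effort of order at least $N^2$. As $x_0$ decreases to $2+2/p_{N-1}$, the multiplier tends to zero and this count becomes unbounded.

The example illustrates a limitation of accuracy-based certificates and is not a lower bound for the problem. For the same plant, Theorem 3 certifies $O(N\ln N)$ operations for the exact optimizer at every state.

## References

[1] S. Richter, C. N. Jones and M. Morari, "Real-time input-constrained MPC using fast gradient methods," *IEEE CDC*, 2009.

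[2] S. Richter, C. N. Jones and M. Morari, "Computational complexity certification for real-time MPC with input constraints based on the fast gradient method," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[4] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929.

[5] L. Wu and R. D. Braatz, "A direct optimization algorithm for input-constrained MPC," arXiv:2306.15079.

[6] S. Dong, Y. T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," arXiv:2011.05365.

[7] Y. Gu, Z. Song and L. Zhang, "Faster algorithms for structured linear and kernel support vector machines," arXiv:2307.07735.

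[8] A. Bemporad, M. Morari, V. Dua and E. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[9] G. Cimini and A. Bemporad, "Exact complexity certification of active-set methods for quadratic programming," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] D. Chmielewski and V. Manousiouthakis, "On constrained infinite-time linear quadratic optimal control," *Systems & Control Letters*, vol. 29, 1996.

[11] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research*, vol. 34, 1986.

[12] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm," *Math. Programming*, vol. 46, pp. 225–236, 1990.

[13] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465.

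[14] J.-S. Pang and S. Han, "Some strongly polynomially solvable convex quadratic programs with bounded variables," *SIAM J. Optim.*, vol. 33, 2023.

[15] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595.

[16] J. B. Orlin, "Max flows in $O(nm)$ time, or better," *STOC*, 2013.

[17] R. Polyak, "Modified barrier functions (theory and methods)," *Math. Programming*, vol. 54, 1992.

[18] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, 1984.

[19] M. B. Cohen, Y. T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *STOC*, 2019.

[20] S. J. Wright, "Partitioned dynamic programming for optimal control," *SIAM J. Optim.*, vol. 1, 1991.

[21] S. Shin, M. Anitescu and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.
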